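# An exponential lower bound for flow pack and split cuts on the single node fixed-charge flow polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct single node fixed-charge flow polytopes with $n$ arcs and four distinct integer capacities, each at most $n^4$, that have a facet whose exact derivation takes $2^{\Omega(n)}$ lifted flow pack and split cuts. The cuts may be generated from arbitrary aggregations of earlier cuts. If branching on single variables is allowed, the bound holds for the number of nodes and cuts together. For every fixed $t$, it extends to $t$-branch split cuts, with a constant number of polynomially bounded capacities. All disjunctions are on the 0–1 variables, and the bounds concern exact derivations only.

## 1. Introduction

Let $N=N^+\cup N^-$ be a set of $n$ arcs entering and leaving a node, with capacities $u_i>0$. We study the single node fixed-charge flow set

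$$S=\Big\{(x,y)\in\{0,1\}^N\times\mathbb R_+^N:\ \sum_{i\in N^+}y_i-\sum_{i\in N^-}y_i\le b,\ \ y_i\le u_ix_i\ \ \forall i\in N\Big\}$$

and its linear relaxation $P$.

Flow cover inequalities for $S$ are due to Padberg et al. [17] and Van Roy and Wolsey [22], and Gu et al. [10] lift them. Further classes appear in Stallaert [21] and Marchand and Wolsey [16]. Atamtürk [1] lifts flow pack inequalities exactly, and reports that the resulting facets substantially shrink branch-and-cut trees. Louveaux and Wolsey [15] relate such inequalities to mixed-integer rounding, and hence to split cuts.

Every valid row has single node relaxations of its own, so the inequalities of [1] can be applied again to earlier cuts. We ask how much of $\operatorname{conv}(S)$ can be reached efficiently in this way.

Earlier lower bounds are of three kinds.

- Gu et al. [9] and Hunsaker and Tovey [12] give knapsack problems that are hard for branch-and-cut with lifted cover inequalities. The coefficients are exponentially large, and cuts come from the original row only.
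- Pudlák [18] and Dash [5,6] bound the length of proofs with recursively generated cuts, including split cuts in [6]. Sheshadri [20] treats Lovász–Schrijver proofs. These results use systems with many constraints. The split cut bound is exponential in a fractional power of the dimension, and the standard aggregation of such a system into one row produces exponentially large coefficients.
- Cook et al. [4] give an inequality with no finite derivation by split cuts. See [7,8] for stronger cuts. These examples need general integer variables.

Here we show that a single node with four polynomially bounded capacities can require $2^{\Omega(n)}$ steps to derive one facet exactly. A step is a lifted flow pack cut from any aggregated row, a split cut with arbitrary coefficients on $x$, or a branching on a variable $x_j$. All lifted flow pack and lifted flow cover inequalities of $S$ given in [1] may be added beforehand at no cost. The bound is optimal up to the constant in the exponent. We know of no earlier superpolynomial bound for split cuts on a single row with polynomially bounded coefficients.

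In Section 2, we reduce lifted flow pack cuts to split cuts, prove the lower bound, and construct the instances. In Section 3, we compare cutting with general branching and discuss the limits of the result.

## 2. Derivations of valid inequalities

Let $Q\subseteq P$ be a polytope given by a finite list of inequalities. Following [8], an inequality is a *lattice cut of order $t$* for $Q$ if it is valid for $\{(x,y)\in Q:\Pi x\in\mathbb Z^t\}$, for some integer matrix $\Pi$ with $t$ rows.

Every $t$-branch split cut is of this form. The lattice cuts of order 1 are exactly the split cuts, because the points of $Q$ that violate such a cut form a convex set and so lie in one strip $\pi_0<\pi x<\pi_0+1$. A cut for $Q$ is also a cut for every polytope contained in $Q$.

A *derivation of order $t$* of an inequality from $Q$ is a sequence of lattice cuts of order $t$, each for $Q$ intersected with the earlier cuts, after which the inequality holds. Its *length* is the number of cuts. The following lemma is a standard argument; see [2,5].

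**Lemma 1.** *If an inequality has derivations of order $t$ and lengths $T_0$ and $T_1$ from $Q\cap\{x_j=0\}$ and $Q\cap\{x_j=1\}$, then it has one of length $T_0+T_1+1$ from $Q$.*

**Proof.** Let $\ell\ge0$ be a cut for $Q\cap\{x_j=0\}$ with matrix $\Pi$. The set $Q\cap\{\Pi x\in\mathbb Z^t\}$ is a finite union of polytopes, and $\ell+Bx_j\ge0$ holds at all their vertices for large $B$. This is a cut for $Q$ with the same effect on the face $x_j=0$. Transfer the first derivation in this way, and then the second using $1-x_j$. The inequality now holds on both faces, so it is a split cut. $\square$

In particular, every valid inequality for $S$ can be derived from $P$ with $2^n-1$ split cuts.

We now recall the inequalities of [1]. Let $C^\pm\subseteq N^\pm$ satisfy $\mu=b-u(C^+)+u(C^-)>0$. Let $L^\pm\subseteq N^\pm\setminus C^\pm$ and $K=N^-\setminus(C^-\cup L^-)$. Let $v_1\ge\dots\ge v_r$, $r\ge1$, be the capacities in $L^+\cup C^-$ that exceed $\mu$, and put

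$$w_l=v_1+\dots+v_l,\qquad \rho_l=1-\mu/v_l,\qquad \rho_{r+1}=0.$$

Let $\phi(u)$ be the length of the part of $[0,u]$ covered by $[w_1-\mu,w_1],\dots,[w_r-\mu,w_r]$ and $[w_r,\infty)$. For a *level* $l\in\{1,\dots,r\}$ and a *slope* $\theta\in[0,\rho_{l+1}]$, let

$$g(x,y)=\theta y+\big(w_l-l\mu-\theta(w_l-\mu)\big)x.$$

Call $g$ *admissible* for capacity $u$ if $\theta=\rho_{l+1}$ or $(1-\theta)(u-w_l+\mu)\le\mu$. With $g_i$ admissible for $u_i$, the *lifted flow pack inequality* is

$$\begin{aligned}&\sum_{i\in C^+}\big(y_i+\phi(u_i)(1-x_i)\big)+\sum_{i\in L^+}\big(y_i-\min\{u_i,\mu\}x_i\big)\\&\quad+\sum_{i\in C^-}(u_i-\mu)^+(1-x_i)-\sum_{i\in L^-}g_i(x_i,y_i)-\sum_{i\in K}y_i\le u(C^+).\end{aligned}\tag{1}$$

If $\phi(u)>0$, then some admissible $g$ satisfies

$$g(1,u)=u-\phi(u).\tag{2}$$

To obtain it, take the largest $l$ with $w_l-\mu\le u$. Let $\theta=0$ if $l=r$ or $u\le w_l$, and let $\theta=1-\mu/(u-w_l+\mu)$ otherwise.

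These choices include the pairs $G_i^2$ of [1]. The pairs $G_i^1$ have $\theta=\rho_{l+1}$, and the remaining pair $(-1,0)$ moves the arc into $K$. Thus (1) includes all inequalities of [1, Theorem 2].

To apply (1) to $Q$, choose any single node set, with relaxation $P'$, and an affine map from $Q$ into $P'$ under which each binary variable of $P'$ equals some $x_j$, some $1-x_j$, or 1. Substituting this map into an inequality (1) for $P'$ gives a *flow cut* for $Q$.

This definition allows row aggregation, bound substitution and slack arcs. Reversing the balance row and placing its slack in $K$ gives the flow cover inequalities lifted with $\phi$, which are the inequalities (7) of [1].

**Proposition 2.** *Consider a flow cut for $Q$.*

1. *It can be derived from $Q$ with fewer than $2(n+1)^2$ split cuts.*
2. *Any fixing of some of the $x_j$ to 0 or 1 can be extended by at most two variables so that the flow cut is a split cut for the corresponding face of $Q$.*

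**Proof.** Index the arcs with capacities $v_1,\dots,v_r$ by $j$. Let $(a_j,p_j)=(x_j,y_j)$ on $L^+$ and $(a_j,p_j)=(1-x_j,v_j(1-x_j))$ on $C^-$. Let $(z_i,d_i)=(x_i,y_i)$ on $L^-$ and $(z_i,d_i)=(1-x_i,u_i(1-x_i))$ on $C^+$.

For $i\in C^+$ with $\phi(u_i)>0$, choose $g_i$ by (2). Let $I$ consist of these arcs and $L^-$, with levels $l_i$ and slopes $\theta_i$. Put

$$s=y(K)+\sum_{i\in C^+}(u_ix_i-y_i)+\sum_{i\in C^+\setminus I}d_i.$$

After substitution, these are affine functions on $Q$ satisfying

$$\sum_jp_j\le\mu+s+\sum_{i\in I}d_i,\qquad s\ge0,\qquad p_j\le v_ja_j,\qquad 0\le d_i\le u_iz_i.$$

Write $g_i$ for $g_i(z_i,d_i)$. On $Q$, the flow cut follows from

$$F:=s+\sum_{i\in I}g_i-\sum_j(p_j-\mu a_j)\ge0.$$

For $\theta\in[0,1]$, let $c_j(\theta)=(1-\theta)v_j-\mu$ and $H_l(\theta)=\sum_{j\le l}c_j(\theta)$. Combining the two upper bounds on $\sum_jp_j$ with weights $\theta$ and $1-\theta$ gives

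$$F\ge\sum_{i\in I}(g_i-\theta d_i)-\theta\mu-\sum_jc_j(\theta)a_j.\tag{3}$$

By definition,

$$g_i-\theta_id_i=\big(H_{l_i}(\theta_i)+\theta_i\mu\big)z_i.\tag{4}$$

If $\theta_i<\rho_{l_i+1}$, admissibility gives $g_i-d_i\ge-l_i\mu z_i=H_{l_i}(1)z_i$. For such an arc, interpolating with (4) yields

$$g_i-\theta d_i\ge H_{l_i}(\theta)z_i\qquad\text{for }\theta_i\le\theta\le1.\tag{5}$$

Scan $I$ in nonincreasing order of level, branching on each undetermined $z_i$, until an arc $i^*$ with $z_{i^*}=1$ is found. If one is found, scan again in nonincreasing order of slope until an arc $i^\circ$ with $z_{i^\circ}=1$ is found.

Each scan has at most $n+1$ outcomes, so the tree has at most $(n+1)^2$ leaves. Starting from any fixing, each scan can be ended by fixing at most one more variable. By Lemma 1, both claims follow if $F\ge0$ is a split cut whenever the scans have ended.

If all $z_i=0$, use (3) with $\theta=0$ when $\sum_ja_j\le0$, and with $\theta=1$ when $\sum_ja_j\ge1$. Otherwise, let $l=l_{i^*}$, $\rho=\rho_{l+1}$ and $\theta^\circ=\theta_{i^\circ}$. Arcs with $l_i>l$ or $\theta_i>\theta^\circ$ have $z_i=d_i=0$, and we delete them from $I$. The remaining arcs have $\rho_{l_i+1}\ge\rho$.

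*Case 1: $\theta^\circ\ge\rho$.* Use (3) with $\theta=\rho$. The last sum is at most $H_l(\rho)$. By (5), an arc with $\theta_i<\rho$ contributes at least $H_{l_i}(\rho)z_i\ge0$ to the first sum. By (4) and $H_{l_i}(\theta_i)\ge0$, an arc with $\theta_i\ge\rho$ contributes at least $\rho\mu z_i$.

If $\theta_{i^*}=\rho$, then $i^*$ contributes $H_l(\rho)+\rho\mu$. Otherwise $i^*\ne i^\circ$, and these two arcs together contribute at least that amount. Hence $F\ge0$ on the whole face.

*Case 2: $\theta^\circ<\rho$.* Split on $\eta=\sum_il_iz_i-\sum_ja_j$. If $\eta\le-1$, then (3) and (5) with $\theta=1$ give $F\ge-\mu(\eta+1)\ge0$.

If $\eta\ge0$, take $\theta=\theta^\circ$. Using (4) for $i^\circ$ and (5) for the other arcs, we get $F\ge\sum_iH_{l_i}z_i-\sum_jc_ja_j$. Since $c_j$ is nonincreasing in $j$ and $z_{i^*}=1$,

$$\sum_iH_{l_i}z_i\ge c_l\sum_il_iz_i+(H_l-lc_l),\qquad \sum_jc_ja_j\le c_l\sum_ja_j+(H_l-lc_l).$$

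As $c_l\ge0$, it follows that $F\ge c_l\eta\ge0$. $\square$

Let $P^*$ denote $P$ together with any finite family of flow cuts for $P$. A *branch-and-cut proof of order $t$* starts from $P^*$, branches on variables $x_j$, and adds flow cuts or lattice cuts of order $t$ for the current polytope of a node. The inequality to be proved must hold on the polytope of every leaf. The *size* of the proof is the number of nodes and added cuts.

By Lemma 1 and Proposition 2, a proof of size $T$ gives a derivation of order $t$ from $P^*$ of length at most $2(n+1)^2T$.

### 2.1. A lower bound for gap inequalities

From now on, $N^-=\emptyset$. Suppose that $b-\mu$ and $b+\lambda$, with $\mu,\lambda>0$, are consecutive values of $ux$ over $x\in\{0,1\}^N$. With $\tau=\mu/(\lambda+\mu)$, the *gap inequality*

$$\sum_{i\in N}(y_i-\tau u_ix_i)\le(1-\tau)(b-\mu)\tag{6}$$

is valid for $S$. It follows from $y_i\le u_ix_i$ when $ux\le b-\mu$, and from the balance row when $ux\ge b+\lambda$.

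Partition $N$ into groups $N_1,\dots,N_m$, each consisting of arcs of equal capacity. The *count vector* of $x$ is $X(x)=(x(N_1),\dots,x(N_m))$. Let $M$ be a set of count vectors at which $ux\in\{b-\mu,b+\lambda\}$, with both values occurring. We say that

- $M$ has *depth* $D\in\mathbb Z$ if $D\le X_k\le|N_k|-D$ for all $X\in M$ and all $k$;
- $M$ is *$\omega$-wide* if every $\pi\in\mathbb Z^m$ is either constant on $M$ or has range greater than $\omega$ on $M$.

Here the range is the maximum minus the minimum.

We use Khinchine's flatness theorem (see [13]) in the following form. For each $t$ there is an integer $\omega_t\ge1$ such that, if a polytope in $\mathbb R^t$ has integer vertices and no integer point in its relative interior, then some integer vector has positive range at most $\omega_t$ on it. The lower-dimensional case follows by working in the lattice of the affine hull. We may take $\omega_1=1$.

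Assume that $M$ is $\omega_t$-wide and has depth $D\ge2t\omega_t+4$. As in Cook et al. [4], we track violating points that lie just above a lattice-free polytope. We combine this with bottleneck counting in the manner of Haken [11].

A *pattern* $\sigma$ fixes $|\sigma|$ of the variables $x_i$ to 0 or 1, always including $x_1=1$. The other arcs are *free*. Let $\sigma_0$ fix only $x_1$, and let $Z(\sigma)$ be the set of $x\in\{0,1\}^N$ that agree with $\sigma$ and have $X(x)\in M$. Depth gives the following exchange property.

**(E)** Let $X\in M$. Take $k$ disjoint pairs of free arcs, each pair within one group, where $|\sigma|+k\le D$. Then the other free arcs can be set so that all $2^k$ ways of opening exactly one arc per pair give points of $Z(\sigma)$ with count vector $X$.

Indeed, at most $D$ zeros and at most $D$ ones are committed in each group. In particular, every $X\in M$ occurs in $Z(\sigma)$ when $|\sigma|\le D$.

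Let $e$ be the unit vector of the variable $y_1$, and define the affine map

$$\hat x=\big(x,(u_ix_i)_{i\in N}\big)-(1-\tau)(ux-b+\mu)\,e.$$

Every $\hat x$ satisfies (6) with equality. For $x\in Z(\sigma_0)$, the flow on arc 1 is $u_1$ if $ux=b-\mu$, and $u_1-\lambda$ if $ux=b+\lambda$. Closing arc 1 at a point of the second kind shows that $u_1\ge\lambda+\mu$. Thus $\hat x\in S$ for all $x\in Z(\sigma_0)$.

An inequality, written in the form $\le$, *blocks* $\sigma$ if its coefficient of $y_1$ is positive and it is tight at $\hat x$ for all $x\in Z(\sigma)$. For example, (6) blocks $\sigma_0$.

**(B)** Suppose $Q$ contains $\hat x$ for all $x\in Z(\sigma)$, and none of its defining inequalities blocks $\sigma$. Then, for every $x$ in the relative interior of $\operatorname{conv}Z(\sigma)$, we have $\hat x+\varepsilon e\in Q$ for some $\varepsilon>0$.

This holds because every defining inequality with a positive coefficient of $y_1$ is slack at such an $\hat x$.

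**Lemma 3.** *Let $|\sigma|\le D-2t\omega_t$, and let $Q$ contain $\hat x$ for all $x\in Z(\sigma)$. Suppose a lattice cut of order $t$ for $Q$ blocks $\sigma$, and let $x^*\in\{0,1\}^N$ agree with $\sigma$. Then a defining inequality of $Q$ blocks a pattern of size at most $|\sigma|+2t\omega_t$ that agrees with $x^*$.*

**Proof.** Let $\Pi$ be the matrix of the cut. Suppose that $\Pi\operatorname{conv}Z(\sigma)$ has no integer point in its relative interior. By flatness, an integer combination $\pi$ of the rows of $\Pi$ has positive range at most $\omega_t$ on $Z(\sigma)$.

Choose a maximal family of disjoint pairs $\{i,j\}$ of free arcs, each within one group, with $\pi_i\ne\pi_j$. It has at most $\omega_t$ pairs, since by (E) any $\omega_t+1$ of them would give range at least $\omega_t+1$. Extend $\sigma$ to $\sigma'$ by fixing these arcs as in $x^*$.

By maximality, $\pi$ is constant on the remaining free arcs of each group. Hence, on $Z(\sigma')$, we have $\pi x=\bar\pi X(x)+\text{const}$ for some $\bar\pi\in\mathbb Z^m$. All of $M$ occurs in $Z(\sigma')$, so $\bar\pi$ has range at most $\omega_t$ on $M$ and is therefore constant on $M$. It follows that $\Pi\operatorname{conv}Z(\sigma')$ has smaller dimension than $\Pi\operatorname{conv}Z(\sigma)$.

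After at most $t$ such steps, we reach a pattern $\sigma''$ and a point $x$ in the relative interior of $\operatorname{conv}Z(\sigma'')$ with $\Pi x\in\mathbb Z^t$. For every $\varepsilon>0$, the point $\hat x+\varepsilon e$ violates the cut, so it is not in $Q$. Now apply (B). $\square$

**Lemma 4.** *No defining inequality of $P^*$ blocks a pattern of size at most $D-4$.*

**Proof.** In $P$, only the balance row and $y_1\le u_1x_1$ have a positive coefficient of $y_1$. The first is slack at $\hat x$ when $ux=b-\mu$, and the second when $ux=b+\lambda$. So neither blocks a pattern of size at most $D$.

Suppose a flow cut for $P$ blocks a pattern of size at most $D-4$. By Proposition 2, it blocks a pattern of size at most $D-2$ on whose face of $P$ it is a split cut. Apply Lemma 3 to this face with $t=1$. The fixings do not involve $y_1$, so an inequality of $P$ blocks a pattern of size at most $D$, a contradiction. $\square$

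**Lemma 5.** *Suppose a valid inequality for $S$ blocks some pattern of size less than $D$. Then it blocks a pattern, called its core, that is extended by every pattern of size less than $D$ that it blocks.*

**Proof.** Write the slack of the inequality at $\hat x$ as $\ell(x)=\ell_0+\sum_i\ell_ix_i$. Let $\sigma$ be blocked, with $|\sigma|<D$. By (E), the free arcs of $N_k$ have a common coefficient $\bar\ell_k$. Since $|N_k|\ge2D$, they form a majority of $N_k$. Hence $\bar\ell_k$ does not depend on $\sigma$.

Let $i\in N_k\setminus\{1\}$ have $\ell_i\ne\bar\ell_k$, so that $\sigma$ fixes $x_i$. Release $x_i$, pair $i$ with another free arc of $N_k$, and apply (E). Both resulting points have $\ell\ge0$, and the one that agrees with $\sigma$ has $\ell=0$. Therefore $\sigma$ sets $x_i=0$ if $\ell_i>\bar\ell_k$, and $x_i=1$ if $\ell_i<\bar\ell_k$.

These fixings and $x_1=1$ form the core. On points that agree with the core, $\ell$ depends only on the count vector. It vanishes for every count vector in $M$, since each occurs in $Z(\sigma)$. $\square$

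**Theorem 6.** *Let $M$ be $\omega_t$-wide and of depth $D\ge2t\omega_t+4$. Then every derivation of (6) of order $t$ from $P^*$ has length at least $2^{D-2t\omega_t-4}$. The same holds for some facet-defining inequality of $\operatorname{conv}(S)$.*

**Proof.** By (B), if a polytope containing $S$ satisfies an inequality that blocks $\sigma_0$, then one of its defining inequalities blocks $\sigma_0$. In particular, some facet of the full-dimensional polytope $\operatorname{conv}(S)$ blocks $\sigma_0$. Consider a derivation of this facet or of (6). By the same observation and Lemma 4, one of its cuts blocks $\sigma_0$.

Let $\kappa=D-2t\omega_t-4$. To each $x^*\in\{0,1\}^N$ with $x_1^*=1$, assign the earliest cut that blocks a pattern of size at most $D-4$ agreeing with $x^*$. The core of this cut agrees with $x^*$.

Suppose the core has size at most $\kappa$. By Lemma 3, an earlier inequality blocks a pattern of size at most $D-4$ agreeing with $x^*$. By Lemma 4, that inequality is a cut of the derivation, contrary to our choice.

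Hence the core fixes at least $\kappa$ variables besides $x_1$. Each cut is therefore assigned to at most a fraction $2^{-\kappa}$ of the points $x^*$, and there are at least $2^\kappa$ cuts. $\square$

### 2.2. Construction of the instances

We need a gap in the subset sums whose two ends are attained by a wide and deep set of count vectors. For $t=1$, we embed a tetrahedron with five lattice points and lattice width two, which appears in the classification of Blanco and Santos [3].

**Example.** Let $q\ge10$ be an integer and $R=27q^2-6q$. Put

$$A=(R+1,\ R,\ R+9q),$$

$$h^0=(4q,-2q,q),\qquad h^1=(6q,1-3q,-3q),\qquad h^2=(-3q,6q,1-3q).$$

The cross product of $h^1$ and $h^2$ is $A$, whose entries are coprime. Hence $h^1,h^2$ form a basis of the integer vectors orthogonal to $A$. Let $B=Ah^0=q(81q^2-9q+4)$.

Take three groups of $11q$ arcs, with capacities $U_j=2qA_j$ for $j=1,2,3$, and one group of $2q$ arcs with capacity $U_4=2qB+1$. Then $n=35q$, and all capacities are at most $n^4$. Let

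$$b=(q-2)(U_1+U_2+U_3+U_4)+6qB+1.$$

Write the counts as $X_j=\xi_j+q-2$, and let $\xi'=(\xi_1,\xi_2,\xi_3)$. Then

$$ux-(b-1)=\xi_4+2qE,\qquad\text{where } E=A\xi'-(3-\xi_4)B.\tag{7}$$

We first show that (7) never equals 1 or 2. Suppose it does. Since $2-q\le\xi_4\le q+2$, we must have $E=0$ and $k:=3-\xi_4\in\{1,2\}$. Thus, for some integers $\alpha,\beta$,

$$\xi'=kh^0+\alpha h^1+\beta h^2=q\nu+(0,\alpha,\beta),$$

$$\nu=(4k+6\alpha-3\beta,\ -2k-3\alpha+6\beta,\ k-3\alpha-3\beta).$$

The differences

$$\xi_1-\xi_3=q(3k+9\alpha)-\beta,\qquad \xi_2-\xi_3=q(9\beta-3k)+\alpha-\beta$$

are at most $11q$ in absolute value. Hence $(9q-2)\max\{|\alpha|,|\beta|\}\le17q$, which gives $|\alpha|,|\beta|\le1$.

The entries of $\nu$ are congruent to $k$ modulo 3 and sum to $3k$. They are not all equal, because $\nu_1-\nu_3=3k+9\alpha\ne0$. So some $\nu_j\le k-3\le-1$. Then $\xi_j\le1-q$ and $X_j<0$, a contradiction.

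The five points in Table 1 have $E=0$. They show that $\mu=1$ and $\lambda=2$, so (6) becomes

$$\sum_{i\in N}(3y_i-u_ix_i)\le2(b-1).$$

Table 1. The set $M$ in shifted coordinates

| $\xi'$ | $\xi$ | $ux$ |
|---|---|---|
| $3h^0+h^2$ | $(9q,\,0,\,1,\,0)$ | $b-1$ |
| $3h^0-h^1+2h^2$ | $(0,\,9q-1,\,2,\,0)$ | $b-1$ |
| $3h^0-2h^1$ | $(0,\,-2,\,9q,\,0)$ | $b-1$ |
| $3h^0-h^1+h^2$ | $(3q,\,3q-1,\,3q+1,\,0)$ | $b-1$ |
| $0$ | $(0,\,0,\,0,\,3)$ | $b+2$ |

The corresponding set $M$ has depth $q-4$. To see that it is 1-wide, let $\pi\in\mathbb Z^4$ have range at most 1 on it. The fourth point is the average of the first three, so $\pi$ is constant on these four points. Consequently $\pi(h^1,0)=\pi(h^2,0)=0$. The value at the fifth point then differs by $3\pi(h^0,-1)$, which is a multiple of 3 and hence zero.

Theorem 6 now shows that at least $2^{q-10}$ split cuts are needed.

For general $t$, we use the theorem of Kantor [14] (see also Sebő [19]) that empty lattice simplices have unbounded width. It gives a full-dimensional simplex $\Delta\subset\mathbb R^d$, for some $d$, whose integer points are exactly its vertices, and on which every nonzero integer vector has range greater than $\omega_t$.

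Multiply the barycentric coordinates of $\Delta$ by an integer $V\ge2$ so that they become affine functions $f_0,\dots,f_d$ with integer coefficients. All of these data depend only on $t$.

For large $q$, take $2d+1$ groups of $(V+2)q$ arcs each. Subtract $q-1$ from every count, and denote the resulting vector by $(\xi_0,\dots,\xi_d,z)$, with $z\in\mathbb Z^d$. Define

$$\Lambda=f_0(z)+\sum_{j=0}^dq^{3(j+1)}\big(\xi_j-qf_j(z)\big).$$

An integer combination of distinct powers of $q^3$, with multipliers less than $q^3$ in absolute value, vanishes only if all the multipliers do. It follows that every coefficient of $\Lambda$ is a nonzero integer. Each has absolute value $O(q^{3d+4})$.

On count vectors, $f_0(z)$ and $\xi_j-qf_j(z)$ are $O(q^2)$. By the same fact, $0\le\Lambda\le V$ forces $\xi_j=qf_j(z)$ for all $j$. Since $\xi_j\ge1-q$, this gives $f_j(z)\ge0$ for all $j$. Thus $z$ is a vertex of $\Delta$, and $\Lambda\in\{0,V\}$.

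Conversely, each vertex $z$ gives a count vector by $\xi_j=qf_j(z)$, and both values of $\Lambda$ occur. These vectors form a set $M$ of depth $q-O(1)$. It is $\omega_t$-wide, since the counts are integer affine functions of $z$.

Wherever $\Lambda$ has a negative coefficient, replace the count $X_k$ by $|N_k|-X_k$. This preserves depth and width. Take the coefficients of $\Lambda$ as the capacities, and define $b$ by $\Lambda=ux-b+1$. Then $\mu=1$ and $\lambda=V-1$, and Theorem 6 applies. Together with the reduction of branch-and-cut proofs to derivations, this proves our main result.

**Theorem 7.** *Fix $t\ge1$. For infinitely many $n$, there is a single node set $S$ with $n$ inflow arcs, integer data bounded by a polynomial in $n$, and a bounded number of distinct capacities, such that every branch-and-cut proof of (6) of order $t$ has size $2^{\Omega(n)}$. The same holds for some facet of $\operatorname{conv}(S)$. The constants and the polynomial depend on $t$.*

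*For $t=1$ and $n=35q$ with $q\ge10$, four capacities of size at most $n^4$ suffice. Every derivation from $P^*$ then has at least $2^{q-10}$ split cuts, and every branch-and-cut proof has size at least $2^{q-11}/(n+1)^2$.*

## 3. Concluding remarks

Consider maximizing the left-hand side of (6) over the set of the Example. By Theorem 7, an algorithm that branches on variables and prunes by exact LP bounds explores exponentially many nodes, even if it separates the lifted flow pack and lifted flow cover inequalities of [1] perfectly. Reapplying these inequalities to earlier cuts, or adding split cuts, leaves the total number of nodes and cuts exponential.

The same problem is easy for general branching. Once the four counts are fixed, (6) holds for the linear relaxation, so branching on the counts gives a tree with $O(n^4)$ nodes. Thus, on a mixed 0–1 set, branching on splits can be exponentially more efficient than cutting with them. Basu et al. [2] raise this comparison for pure 0–1 sets. Our argument needs a continuous variable and does not address that case.

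The lower bound shows that some violation of (6) remains, but that violation may be very small. It does not apply to algorithms that stop at a positive tolerance, round the objective bound, or use disjunctions on the flows.

Finally, when $N^-=\emptyset$ and all capacities are equal, extended flow cover inequalities and $P$ already describe $\operatorname{conv}(S)$ [17]. We do not know whether two or three distinct capacities suffice for an exponential bound.
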